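# Multiplicative Voxel Grid Optimization: View Synthesis of Lipschitz Scenes from Logarithmically Many Views

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many posed images are needed to synthesize new views of a scene with unknown geometry. At resolution $N\times N$, plenoptic sampling theory asks for order $N^2$ cameras. We prove that $O(\varepsilon^{-2}(\log N+\log^3(1/\varepsilon)))$ random views give expected mean absolute error $\varepsilon$ on a new random view. This holds for scenes of bounded geometric complexity made of Lipschitz solids and semi-transparent convex sheets. Occlusions and textures are arbitrary, and colors are Lipschitz in the viewpoint. The algorithm makes one pass of multiplicative updates on a low-density voxel grid, in time $N^3\operatorname{polylog}N$ for fixed $\varepsilon$. For orthographic cameras, small $\varepsilon$, image perturbations of size $\varepsilon/4$, and large $N$, we prove a lower bound that matches up to a constant. With non-explicit constants, $O(\log N)$ views also suffice for every fixed geometry of finite area. A post-activated variant extends this to opaque cut-outs of such a geometry, provided their edges affect a small enough fraction of the pixels.

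## 1. Introduction

Radiance fields [2] produce convincing new views from about a hundred photographs. Sun, Sun and Chen [1] showed that the geometry of such a field can be fitted directly on a voxel grid. Their method, DVGO, starts from very low density and applies its nonlinearities after interpolation. Without the low-density start, they observe clouds that explain the training images and spoil new views.

This leaves a basic question open. Why should a fine grid, fitted to so few views, predict any other view? Classical sampling theory requires neighboring cameras to differ by at most one pixel of disparity [3, 5]. It allows fewer cameras when depth is known. But repetitive or blank textures make depth ambiguous, and occlusion makes the usual fitting problem nonconvex.

We show that logarithmically many views suffice, without first recovering depth. Seen from a fixed surface point, occlusion is a function of the camera position, and its complexity depends on neither texture nor resolution. We let each voxel learn this function together with its color, which makes image formation linear. What remains is to distribute a bounded amount of mass over the grid. Multiplicative updates from low density do this at a cost logarithmic in the number of voxels.

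Our contributions are as follows. Throughout, colors are Lipschitz in the viewpoint and arbitrary in space.

- For Lipschitz scenes of bounded complexity, $V$ random pinhole or orthographic views give error $O(\sqrt{(\log N+\log^3V)/V})$, plus twice the noise level (Theorem 1).
- For any fixed compact set of finite area and any fixed integrable fog, $O(\log N)$ views give any fixed accuracy (Theorem 2).
- Moving the nonlinearity after the sum along the ray handles opaque cut-outs of a fixed finite-area set, if few enough pixels contain occlusion edges (Theorem 3).
- For orthographic cameras, small $\varepsilon$ and large $N$, every method needs $\Omega(\varepsilon^{-2}\log N)$ views under perturbations of size $\varepsilon/4$. For exact images from random cameras, our lower bound is smaller by a factor $\log(\varepsilon^{-1}\log N)$ (Theorem 4).

These are guarantees on predicted images for the algorithm of Sec. 5. They do not cover DVGO's own optimizer.

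## 2. Related work

**Sampling for view synthesis.** Chai et al. [3] derive the Nyquist rate for light fields, and Zhang and Chen [4] include occlusion. Mildenhall et al. [5] reduce the number of views by a factor $D^2$ using $D$ depth layers, whose prediction is left to a trained network. Other approaches use a dimensionality gap [7] or Fourier sparsity [8]. Ramamoorthi [6] surveys the subject and raises the need for a theory of synthesis from few views. We know of no earlier logarithmic bound that allows unknown geometry, occlusion and arbitrary texture.

**Recovering the scene.** Space carving [10] computes the largest shape consistent with the given images. View-dependent appearance can hide errors in density [11]. For the planar Radon transform, Alberti et al. [9] recover an $s$-sparse signal from about $s$ angles. A textured surface can have order $N^2$ significant coefficients, so a bound proportional to sparsity would not help here. We ask only for new images.

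**Multiplicative updates.** These go back to early tomography [12], where mirror descent gives optimization bounds logarithmic in the grid size [13]. Our online learning tools are known: Winnow and exponentiated gradient [14, 15], the Prod update [16], the magnitude–direction and constraint reductions of Cutkosky and Orabona [17], chaining [18], and online-to-batch conversion [19]. We prove the forms we need. Our contribution is the reduction of occluded view synthesis to these tools, together with the visibility estimates and matching lower bounds. The lower bounds follow the spirit of those for $\ell_1$ balls and sparse recovery [22, 23].

**Order-independent compositing.** Normalized weighted sums are used as fast substitutes for alpha compositing [20], also with view-dependent opacity [21]. Sec. 5.2 uses this renderer and supplies a convex loss with a guarantee.

## 3. Preliminaries

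**Cameras.** The scene lies in $\Omega=[-\frac12,\frac12]^3$, against a black background. Fix $R\in[4,\infty]$. The camera $\theta\in\mathbb S^2$ sits at $R\theta$, and $R=\infty$ means orthographic projection. For a measurable orthonormal frame $(e_1,e_2,\theta)$, put

$$P_\theta(x)=\frac{(x\cdot e_1,\;x\cdot e_2)}{3(1-x\cdot\theta/R)}.$$

This map is 1-Lipschitz on $\Omega$ and takes values in $Q=[-\frac12,\frac12]^2$. We divide $Q$ into $N\times N$ pixels, with $N\ge2$.

**Rendering.** A ray that meets points with opacities $\alpha_i$ and colors $c_i\in[0,1]$ has color

$$\sum_iT_i\alpha_ic_i,\qquad T_i=\prod_{j<i}(1-\alpha_j).\tag{1}$$

In fog, this sum becomes the usual emission–absorption integral. The image $I_\theta$ is the average of (1) over each pixel. We treat one color channel and write $\|I\|=N^{-2}\sum_p|I(p)|$.

**Training data and error.** The cameras $\theta_1,\dots,\theta_V$ are independent, with the uniform law $\nu$. We observe images $J_t$ with values in $[0,1]$ and $\|J_t-I_{\theta_t}\|\le\eta$. The perturbations are arbitrary, except that $\theta_t$ is independent of the earlier data. The *risk* of a predictor $\hat I$ on a fixed scene is

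$$\mathbb E\int\|\hat I_\theta-I_\theta\|\,d\nu(\theta).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\mathcal H^2$ denotes area (Hausdorff measure).

## 4. Occlusion as a per-voxel gain

**Emission measures.** For $E\subset\Omega$, keep only the terms of (1) that come from points of $E$, and integrate over $Q$. Call the result $m_\theta(E)$. Then

$$I_\theta(p)=N^2m_\theta(P_\theta^{-1}p),\qquad m_\theta(P_\theta^{-1}Y)\le|Y|\quad(Y\subset Q).\tag{2}$$

A family of measures is *admissible with mass $A\ge1$* if it satisfies the inequality in (2) and

$$m_\theta(dx)=f(x,\theta)\,\mu(dx),\qquad 0\le f\le1,\quad\mu(\Omega)\le A,$$

with $f$ jointly measurable. The gain $f$ combines color, foreshortening and transmittance.

**Angular bins.** Let $\mathcal D_0=\{\mathbb S^2\}$. For $l\ge1$, split each face of a cube into $4^{l-1}$ equal squares and project radially to obtain $\mathcal D_l$. These partitions are nested. Their bins have diameter $\lesssim2^{-l}$ and measure $\asymp4^{-l}$. Let $E_l$ average a function of $\theta$ over each bin, and define

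$$\omega_l=\iint|f-E_lf|\,d\nu\,d\mu,\qquad\omega_{-1}=A.$$

No difference in $x$ is taken, so fine texture does not make $\omega_l$ large.

**Lipschitz scenes.** Such a scene is a finite list of compact sets $K_j\subset\Omega$ with opacities $\alpha_j\in(0,1]$ and Borel colors $c_j(x,\theta)\in[0,1]$. Each $K_j$ is either convex, in which case $\kappa_j=1$, or star-shaped with respect to a ball of radius $1/\kappa_j$. A ray is composited with $K_j$ once, at its first contact, and ties are broken by index. The scene has *complexity at most $S$*, where $S\ge1$, if

$$\sum_j\alpha_j\kappa_j^2\le S,\qquad|c_j(x,\theta)-c_j(x,\theta')|\le S|\theta-\theta'|.$$

Every bounded Lipschitz domain is a finite union of sets star-shaped with respect to balls [24, §1.1.9]. The definition therefore covers opaque Lipschitz solids of any topology. It also covers triangle meshes and stacks of arbitrarily many faint sheets.

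**Lemma 1.** *A Lipschitz scene of complexity at most $S$ has admissible emission measures, with $A\lesssim S$ and $\omega_l\lesssim S^22^{-l}$.*

## 5. Multiplicative voxel grid optimization

### 5.1 Low-density grid

Assume $V\ge C_0\log N$ for a large absolute constant $C_0$. Set

$$M=N\lceil\sqrt V\rceil,\qquad\lambda=\sqrt{\frac{\log M}V},\qquad\lambda_l=2^l\sqrt{\frac{\log V}V}.$$

Then $\lambda\le\frac12$. Let $L\ge0$ be the largest integer with $\lambda_L\le\frac12$.

**Scene representation.** Partition $\Omega$ into $M^3$ voxels $v$ with centers $x_v$. Each voxel stores a density $\sigma_v$, and two positive numbers $r^\pm_{v,B}$ for every bin $B$ of level at most $L$. Its gain and emission are given by

$$\tilde a_v(\theta)=\sum_{B\ni\theta}(r^+_{v,B}-r^-_{v,B}),\qquad a_v=\operatorname{clip}_{[0,1]}\tilde a_v,\qquad w_v(\theta)=\sigma_va_v(\theta).$$

The rendered image is $X_\theta w(\theta)$, where

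$$(X_\theta w)(p)=N^2\sum_{v:\,P_\theta x_v\in p}w_v.$$

This is the additive form that (1) takes to first order at low density.

**Initialization.** Set $\sigma_v=M^{-3}$ and $r^\pm_{v,B}=1/V$. The total initial density enters our bound linearly, while its smallness in each voxel costs only a logarithm.

**Updates.** At step $t$, render the view $\theta_t$ and subtract $J_t$. Let $g_v$ be the sign of this residual at the pixel containing $P_{\theta_t}x_v$. Put $\tilde g_v=0$ if $\tilde a_v(\theta_t)>1$ and $g_v<0$, or if $\tilde a_v(\theta_t)<0$ and $g_v>0$. Otherwise put $\tilde g_v=g_v$. Update simultaneously

$$\sigma_v\leftarrow\sigma_v\bigl(1-\lambda g_va_v(\theta_t)\bigr),\qquad r^\pm_{v,B}\leftarrow r^\pm_{v,B}(1\mp\lambda_l\tilde g_v)\quad(\theta_t\in B\in\mathcal D_l).\tag{3}$$

**Output.** Write $w_t$ for the grid before step $t$. Return $w_t$ for a uniformly random $t\le V$. Training takes $O(N^3V^{5/2}\log V)$ arithmetic operations.

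**Proposition 1.** *Let $(m_\theta)$ be admissible, and run (3) with arbitrary random numbers $g_{t,v}\in[-1,1]$. Then*

$$\frac1V\,\mathbb E\sum_{t,v}g_{t,v}\bigl(w_{t,v}(\theta_t)-m_{\theta_t}(v)\bigr)\lesssim\rho:=A\sqrt{\frac{\log(NV)}V}+\sum_{l=-1}^L2^{l-L}\omega_l.\tag{4}$$

*If $m_\theta$ are the scene's emission measures and $g_{t,v}$ are the residual signs, the risk is at most $2\eta+O(\rho)$.*

### 5.2 Post-activated compositing

Behind a fine fence, visibility changes rapidly with $\theta$, and $\omega_l$ decays too late to be useful. DVGO obtains sharp surfaces by applying its nonlinearity after interpolation. We obtain sharp occlusions by applying ours after the sum along the ray.

Keep two grids, which render images $\hat U$ and $\hat W$. For parameters $\tau>0$ and $0<q\le\frac12$, predict $\hat U/(\hat W+\tau)$. Use the pixel loss

$$\phi(U,W;J)=\bigl(|U-J(W+\tau)|-2q(W+\tau)\bigr)_+.\tag{5}$$

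It is convex in $(U,W)$, and its partial subgradients are at most 2 in absolute value. Each grid runs (3), with $g_v$ equal to half the corresponding component of a subgradient. Both grids are returned at the same random step.

## 6. Guarantees

### 6.1 Upper bounds

**Theorem 1 (Lipschitz scenes).** *Let $V\ge C_0\log N$. On every Lipschitz scene of complexity at most $S$, the algorithm of Sec. 5.1 has risk at most*

$$2\eta+O\!\left(\frac{S\sqrt{\log N}+S^2\log^{3/2}V}{\sqrt V}\right).$$

Regularity of the geometry is needed only for the explicit rate. In the next two theorems, a *color field* is a Borel function $c(x,\theta)\in[0,1]$ that is $S$-Lipschitz in $\theta$.

**Theorem 2 (finite area).** *Fix $S$, $\varepsilon>0$, an opaque compact set $\Sigma\subset\Omega$ with $\mathcal H^2(\Sigma)<\infty$, and a nonnegative fog density in $L^1(\Omega)$. There is a constant $C$, depending only on these, such that the algorithm of Sec. 5.1 has risk at most $2\eta+\varepsilon$ for every $N$, every color field, and every $V\ge C\log N$.*

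A *cut-out* of $\Sigma$ is a scene in which a Borel subset $\Sigma'\subset\Sigma$ is opaque and everything else is empty. Number a ray's crossings with $\Sigma$ starting from the camera. Its *landing rank* is the number of its first crossing in $\Sigma'$, or $\infty$ if there is none. A pixel is *mixed* if the landing rank is not almost everywhere constant on it.

**Theorem 3 (cut-outs).** *Fix $S$, $\varepsilon\in(0,1)$, and a compact $\Sigma\subset\Omega$ with $\mathcal H^2(\Sigma)\le A$, where $A\ge1$. There are $q,\tau,\zeta>0$ depending only on $(A,\varepsilon)$, and $C$ depending also on $(\Sigma,S)$, with the following property. Let $V\ge C\log N$ and $\eta\le\zeta$. For every color field and every cut-out whose expected fraction of mixed pixels is at most $\zeta$, the algorithm of Sec. 5.2 has risk at most $\varepsilon$.*

Neither algorithm is told $\Sigma$. As an example, let $\Sigma$ be finitely many planar squares, each cut by an arbitrary $n\times n$ binary mask. Mixed pixels lie along $O_\Sigma(n)$ segments, so $n$ may be a small constant multiple of $N$. The geometry then carries order $N^2$ unknown bits, and $O(\log N)$ views still suffice.

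### 6.2 Lower bounds

**Theorem 4.** *There are absolute constants $\varepsilon_0>0$ and $N_0$ such that the following holds for $R=\infty$, $N\ge N_0$ and $N^{-1/20}\le\varepsilon\le\varepsilon_0$.*

*(a) Let $N^{-1/20}\le\eta\le\varepsilon$, and place the training cameras in any way independent of the scene. Suppose a method has risk at most $\varepsilon$, under all perturbations of size $\eta$, on all scenes of complexity at most 1 with view-independent colors. Then*

$$V\gtrsim\frac{\log N}{\varepsilon^2\log(2\varepsilon/\eta)}.$$

*If the method need only handle a single opaque textured square, then still $V\gtrsim\log N/\log(2/\eta)$.*

*(b) Let the images be exact and the cameras independent and uniform. A method with risk at most $\varepsilon$ on all scenes of complexity at most 11 needs*

$$V\gtrsim\frac{\log N}{\varepsilon^2\log(\varepsilon^{-1}\log N)}.$$

Theorems 1 and 4(a) together determine the sampling rate.

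**Corollary.** *Fix $S\ge1$. Take random orthographic cameras, $\varepsilon\le\varepsilon_0$ and $\eta=\varepsilon/4$. For large $N$ with $\log N\ge\log^3(1/\varepsilon)$, the least number of views that gives risk $\varepsilon$ on all Lipschitz scenes of complexity at most $S$ is $\Theta_S(\varepsilon^{-2}\log N)$.*

## 7. Conclusion

For Lipschitz scenes of bounded complexity, the number of views needed grows logarithmically with resolution, and a low-density voxel grid attains this rate in one pass. The guarantee holds for each scene in expectation over the cameras. It does not assert that the learned density is the true geometry, and we report no experiments. We leave open whether the constant in Theorem 2 can be bounded in terms of area and fog mass alone, for fixed $S$ and $\varepsilon$.

# Supplementary material

Sec. A proves the visibility estimate. Sec. B analyzes the updates and proves Theorem 1. Sec. C proves Theorems 2 and 3, and Sec. D proves Theorem 4.

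## A. Derivation of the visibility estimate

### A.1 The shadow of one set

Let $K$ be one of the sets of a Lipschitz scene, with parameter $\kappa$. Fix $x\in\Omega$. The vector $\theta_x=\theta-x/R$ points from $x$ to the camera. Let $b(x,\theta)$ indicate that $K$ meets $\{x+t\theta_x:t>0\}$. This half-line does not return to $\Omega$ beyond the camera.

**Lemma 2.** *The bins of $\mathcal D_l$ on which $b(x,\cdot)$ is not constant have total measure $\lesssim\kappa2^{-l}$.*

*Proof.* Let $G=\{t(y-x):y\in K,\ t\ge0\}$, so that $b=1$ exactly when $\theta_x\in G$. Let $\delta$ be the largest bin diameter. We may assume $\delta\le1$. Let $Z$ be the set of points of norm at most 3 that lie within $2\delta$ of $\partial G$.

We first show that $\operatorname{vol}(Z)\lesssim\kappa\delta$. If $K$ is convex, so is $G$, and this is the standard bound for a neighborhood of a convex boundary. Suppose $K$ is star-shaped with respect to a ball $O$. For $y\in K$, $o\in O$ and $s,t\ge0$,

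$$s(y-x)+t(o-x)=(s+t)(y'-x)$$

for some $y'\in[y,o]\subset K$. Hence $G+\Gamma\subset G$ for an open circular cone $\Gamma$ of half-angle $\gtrsim1/\kappa$. No two points of $\partial G$ then differ by a vector of $\Gamma$. So $\partial G$ lies on an $O(\kappa)$-Lipschitz graph, which gives the volume bound.

If $\theta$ lies in a bin where $b$ is not constant, then $\operatorname{dist}(\theta_x,\partial G)\le\delta$. Since $G$ is a cone, $t\theta_x\in Z$ for $1\le t\le2$. The map $(t,\theta)\mapsto t\theta_x$ is injective, with Jacobian $t^2\,\theta\cdot\theta_x\ge\frac34$. These $\theta$ therefore have measure $\lesssim\operatorname{vol}(Z)$. ∎

### A.2 Proof of Lemma 1

Each $\partial K_j$ is rectifiable. If $K_j$ is convex, its area is at most 6. Otherwise let $o$ be the center of the ball and $n$ the outer normal. Then $(x-o)\cdot n\ge1/\kappa_j$ almost everywhere, and the divergence theorem bounds the area by $3\kappa_j$. Put $\mu_j=\alpha_j\mathcal H^2|_{\partial K_j}$ and $\mu=\sum_j\mu_j$. Then $\mu(\Omega)\lesssim S$.

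By the area formula, $m_\theta=\sum_jf_j(\cdot,\theta)\mu_j$, where

$$f_j(x,\theta)=c_j(x,\theta)\,\frac{|n(x)\cdot\theta_x|}{9(1-x\cdot\theta/R)^3}\,\bigl(1-b_j(x,\theta)\bigr)\prod_{i\ne j}\bigl(1-\alpha_ib_i(x,\theta)\bigr).$$

Here $b_i$ is the indicator of Sec. A.1 for $K_i$. To respect ties, we replace it by the constant 1 when $i<j$ and $x\in K_i$. The fraction is the Jacobian of $P_\theta$ on the surface, and it is $O(1)$-Lipschitz in $\theta$. All factors lie in $[0,1]$, so the family is admissible.

Write $\operatorname{osc}_l\varphi=\sum_{B\in\mathcal D_l}\nu(B)(\sup_B\varphi-\inf_B\varphi)$. This quantity bounds $\int|\varphi-E_l\varphi|\,d\nu$, and it is subadditive over products of $[0,1]$-valued functions. Lemma 2 gives

$$\operatorname{osc}_lf_j(x,\cdot)\lesssim2^{-l}\Bigl(S+1+\kappa_j+\sum_i\alpha_i\kappa_i\Bigr)\lesssim2^{-l}(S+\kappa_j).$$

Therefore $\omega_l\lesssim2^{-l}\sum_j\alpha_j\kappa_j(S+\kappa_j)\lesssim S^22^{-l}$. ∎

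## B. Derivation of the low-density guarantee

### B.1 One multiplicative weight

The following is an unnormalized form of the Prod inequality [16].

**Lemma 3.** *Let $z_1=\beta\in(0,1]$ and $z_{t+1}=z_t(1-\gamma g_t)$, where $|g_t|\le1$ and $0<\gamma\le\frac12$. For every $u\in[0,1]$,*

$$\sum_{t\le V}g_t(z_t-u)\le\frac{\beta+u\log(1/\beta)}\gamma+\gamma u\sum_{t\le V}g_t^2.$$

*Proof.* Write $z=z_{V+1}$. Telescoping gives $\gamma\sum g_tz_t=\beta-z$. Since $\log(1-y)\ge-y-y^2$ for $|y|\le\frac12$,

$$-\gamma\sum g_t\le\log(z/\beta)+\gamma^2\sum g_t^2.$$

Multiply this inequality by $u$, add the identity, and use $u\log z\le z$. ∎

### B.2 Proof of (4)

Let $u_v=\min(\mu(v),1)$ and $f_v(\theta)=m_\theta(v)/u_v$, with $f_v=0$ if $u_v=0$. Admissibility gives $0\le f_v\le1$ and $\sum_vu_v\le A$. Let $\bar f_v=E_Lf_v$. Evaluating all functions at $\theta_t$, we split

$$g_{t,v}(\sigma_{t,v}a_{t,v}-u_vf_v)=g_{t,v}a_{t,v}(\sigma_{t,v}-u_v)+u_vg_{t,v}(a_{t,v}-\bar f_v)+u_vg_{t,v}(\bar f_v-f_v).$$

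Summed over $t$ and $v$, the third term has expectation at most $V\omega_L$.

**The density term.** Apply Lemma 3 to each $\sigma_v$, with gradients $g_{t,v}a_{t,v}$. The initial densities sum to 1, so the first terms sum to at most

$$\frac{1+3A\log M}\lambda+\lambda AV\lesssim A\sqrt{V\log(NV)}.$$

**The gain term.** For every $y\in[0,1]$,

$$g_{t,v}(a_{t,v}-y)\le\tilde g_{t,v}(\tilde a_{t,v}-y).$$

This is an equality when $\tilde a\in[0,1]$. If $\tilde a>1$ and $g<0$, the left side is nonpositive and the right side is zero. If $\tilde a>1$ and $g\ge0$, it follows from $a\le\tilde a$. The case $\tilde a<0$ is symmetric.

Write $\bar f_v=\sum_B\Delta_{v,B}\mathbf 1_B$. Here $\Delta_{v,B}\in[-1,1]$ is the value of $(E_l-E_{l-1})f_v$ on $B\in\mathcal D_l$, and $E_{-1}=0$. Apply Lemma 3 to $r^\pm_{v,B}$, with gradients $\pm\tilde g_{t,v}\mathbf 1_B(\theta_t)$. Compare them with the positive and negative parts of $\Delta_{v,B}$. If $n_B$ cameras fall in $B$, we get

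$$\sum_tg_{t,v}(a_{t,v}-\bar f_v)\le\sum_{l\le L}\sum_{B\in\mathcal D_l}\left[\frac2{V\lambda_l}+|\Delta_{v,B}|\Bigl(\frac{\log V}{\lambda_l}+\lambda_ln_B\Bigr)\right].$$

The terms $2/(V\lambda_l)$ sum to $O(2^L/\sqrt{V\log V})=O(1)$. Since $\mathbb En_B\lesssim V4^{-l}$, the round bracket has expectation $\lesssim V\lambda_l4^{-l}$. Since $E_l$ is an $L^1$ contraction,

$$\sum_vu_v\sum_{B\in\mathcal D_l}4^{-l}|\Delta_{v,B}|\lesssim\sum_vu_v\int|(E_l-E_{l-1})f_v|\,d\nu\le\omega_{l-1}.$$

The gain terms therefore contribute $\lesssim A+V\sum_{l\le L}\lambda_l\omega_{l-1}$ in expectation. Use $\lambda_l\le2^{l-L-1}$, add the three contributions, and divide by $V$. This proves (4). ∎

### B.3 From training views to new views

Let $[m_\theta]$ be the vector $(m_\theta(v))_v$. Moving a point to its voxel center moves its projection by at most $1/M$. The points of $Q$ this close to a pixel border have area at most $4N/M$. By (2),

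$$\|X_\theta[m_\theta]-I_\theta\|\le8N/M\le8/\sqrt V.\tag{6}$$

The residual signs form a subgradient of the convex function $\ell_t(w)=\|X_{\theta_t}w-J_t\|$ at $w_t(\theta_t)$. Thus (4) and (6) give

$$\frac1V\sum_t\mathbb E\,\ell_t(w_t(\theta_t))\le\eta+O(\rho).$$

Replacing $J_t$ by $I_{\theta_t}$ costs another $\eta$. The grid $w_t$ is independent of $\theta_t$, so its expected error at $\theta_t$ equals its risk. This completes the proof of Proposition 1.

For Theorem 1, maximality of $L$ gives $2^{-L}\le4\sqrt{\log V/V}$. By Lemma 1,

$$\sum_{l=-1}^L2^{l-L}\omega_l\lesssim S^2(L+2)2^{-L}\lesssim S^2\frac{\log^{3/2}V}{\sqrt V}.$$

Substituting this and $A\lesssim S$ into (4) proves the theorem. ∎

## C. Derivation for geometry of finite area

### C.1 Uniformity over textures

Fix an admissible family $f^\circ\mu$ with moduli $\omega_l^\circ$. Martingale convergence in $\theta$ and dominated convergence in $x$ give $\omega^\circ_l\to0$.

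Let $c$ be any color field. The average $E_l(cf^\circ)$ is within a factor 2 of the best $L^1$ approximation of $cf^\circ$ that is constant on bins. Comparing it with $(E_lc)(E_lf^\circ)$ shows that the family $cf^\circ\mu$ satisfies

$$\omega_l\le2\omega_l^\circ+O(AS2^{-l}).$$

Since $L\to\infty$ with $V$, we conclude that

$$\rho\to0\quad\text{as }V/\log N\to\infty,\quad\text{uniformly in }c.\tag{7}$$

### C.2 Proof of Theorem 2

Let $m^\circ_\theta$ be the emission measures for the color $c\equiv1$. The rays that end on $E\cap\Sigma$ cover image area at most $\mathcal H^2(E\cap\Sigma)$, because $P_\theta$ is 1-Lipschitz. By the coarea formula, the fog in $E$ contributes at most $\int_E\sigma_{\rm fog}$. Hence

$$m_\theta^\circ\le\mu:=\mathcal H^2|_\Sigma+\sigma_{\rm fog}\,dx.$$

Taking limits of ratios over dyadic cubes gives a jointly measurable density $f^\circ\in[0,1]$. The scene with color $c$ has emission measures $cf^\circ\mu$. Proposition 1 and (7) finish the proof. ∎

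### C.3 Proof of Theorem 3

Set $q=\varepsilon/8$, $D=\lceil4A/\varepsilon\rceil$, $\tau=q^{D+1}$ and $\zeta=\varepsilon\tau/12$. For Borel $E$, the multiplicity inequality for 1-Lipschitz maps [25, 2.10.11] states that

$$\int_Q\#(E\cap\Sigma\cap P_\theta^{-1}y)\,dy\le\mathcal H^2(E\cap\Sigma).\tag{8}$$

So almost every ray has finitely many crossings. Those with more than $D$ crossings cover area at most $A/D$.

**Comparison measures.** We use geometric weights, as in the standard representation of a decision list by a threshold function. Give the $i$-th crossing of a ray the weight $q^i$ if $i\le D$, and zero otherwise. Integrating these weights over $Q$ defines measures $m_\theta^\circ$, which do not depend on $\Sigma'$ or $c$. They are admissible by (8) and $\sum_{i\ge1}q^i\le1$.

Let $W$ and $U$ be the images, in the sense of (2), of $\mathbf 1_{\Sigma'}m^\circ_\theta$ and $c\mathbf 1_{\Sigma'}m^\circ_\theta$. Both multipliers are color fields. Hence (7) holds for both families, uniformly in $\Sigma'$ and $c$. Let $\rho$ be the larger of their two values.

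**Their loss.** On an unmixed pixel with landing rank $j\le D$,

$$W=q^j+e,\qquad U=q^jI_\theta+e',\qquad0\le e'\le e\le\sum_{i=j+1}^Dq^i.$$

It follows that

$$|U-I_\theta(W+\tau)|\le e+\tau\le2q^{j+1}\le2q(W+\tau),$$

so $\phi(U,W;I_\theta)=0$.

On an unmixed pixel of infinite rank, $U=W=I_\theta=0$, and the loss again vanishes. On an unmixed pixel of finite rank above $D$, we have $U=W=0$, and the loss is at most $\tau$. On a mixed pixel the loss is at most $W+\tau\le1$.

Replacing $I_{\theta_t}$ by $J_t$ adds at most $\eta$ to the mean loss. The expected mean loss of $(U,W)$ is therefore at most $\tau A/D+\zeta+\eta$.

**The learned grids.** By convexity, (4) for both grids, and (6), the learner's expected average loss exceeds this by at most $O(\rho)$. Since $\hat W\ge0$, definition (5) gives

$$\left|\frac{\hat U}{\hat W+\tau}-J\right|\le2q+\frac{\phi(\hat U,\hat W;J)}\tau.$$

As in Sec. B.3, the risk is at most

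$$\eta+2q+\frac AD+\frac{\zeta+\eta+O(\rho)}\tau\le\frac{3\varepsilon}4+O(\rho/\tau).$$

By (7), the last term is at most $\varepsilon/4$ once $V/\log N$ is large enough. ∎

## D. Derivation of the lower bounds

### D.1 A random stack of sheets

Write $e(t)=\exp(2\pi it)$. Let $F=\lfloor N^{1/2}\rfloor$, $n=\lfloor N^{1/8}\rfloor$ and $1\le k\le N^{1/10}$. For $j\le k$, choose independently a uniform sign $\xi_j$ and a uniform integer $b_j\in((j-1)n,jn]$.

Sheet $j$ is the square $[-\frac12,\frac12]^2\times\{-b_j/F\}$. It has opacity $1/k$ and color $(1+\xi_j\cos2\pi Fx_1)/2$. This scene has complexity at most 1 and lies in a slab of thickness $h=kn/F\lesssim N^{-1/4}$.

For $\theta_3>0$, put $u=\theta_1/\theta_3$ and $p_j=k^{-1}(1-1/k)^{j-1}$. In this section $\theta_1,\theta_2,\theta_3$ are coordinates, and the training cameras are written $\theta^{(t)}$. A ray through $(y_1,y_2,0)$ that crosses every sheet has color

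$$\tfrac12\Bigl(\sum_jp_j+\operatorname{Re}[e(Fy_1)\Phi]\Bigr),\qquad\Phi=\sum_jp_j\xi_je(-b_ju).\tag{9}$$

For $\theta_3<0$ the order of the weights is reversed. For $\theta_3=0$ the image is black.

Let $s^2=\sum_jp_j^2$. Since $1/(3k)\le p_j\le1/k$ and the signs are independent,

$$\frac1{9k}\le s^2\le\frac1k,\qquad\mathbb E|\Phi|^2=s^2,\qquad\mathbb E|\Phi|^4\le3s^4.$$

Let $H_\theta(z)$ be the pixel image of (9) on the projection of $[-\frac12,\frac12]^2\times\{0\}$, with $\Phi$ replaced by $z\in\mathbb C$ and with zero color elsewhere. For $z=\Phi$, this description is exact except on rays that meet the sides of the slab. Hence

$$\|I_\theta-H_\theta(\Phi)\|\lesssim h,\qquad\|H_\theta(z)-H_\theta(z')\|\le|z-z'|.\tag{10}$$

Now restrict to directions with $\theta_3>0$ and both slopes $\theta_1/\theta_3$ and $\theta_2/\theta_3$ in $[0,1]$. There we also have

$$\|H_\theta(z)-H_\theta(z')\|\gtrsim|z-z'|.$$

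Indeed, before pixel averaging the difference has $L^1$ norm $\theta_3|z-z'|/(9\pi)$, and averaging changes it by $O(F/N)|z-z'|$.

Given a predictor with risk at most $\varepsilon$, choose for each such direction a $z$ in the unit disk that minimizes $\|\hat I_\theta-H_\theta(z)\|$. Average over the second slope. This gives a function $\Psi$, computed from the data, with

$$\mathbb E\int_0^1|\Psi(u)-\Phi(u)|\,du\lesssim\varepsilon+h.\tag{11}$$

### D.2 Prediction requires information

**Lemma 4.** *Let $N$ be large, and suppose $\mathbb E\int_0^1|\Psi-\Phi|\le s/32$. Then the mutual information between $(b,\xi)$ and $\Psi$ is $\gtrsim k\log N$.*

*Proof.* Let $\Psi'$ be the projection of $\Psi$ onto the disk of radius $r=4s$. Pointwise,

$$\operatorname{Re}(\Psi'\overline\Phi)\ge|\Phi|^2-r|\Psi-\Phi|-2|\Phi|^4/r^2.$$

If $|\Phi|\le r$, this follows from $|\Psi'-\Phi|\le|\Psi-\Phi|$. Otherwise the left side is at least $-|\Phi|^2$ and the right side is at most $-|\Phi|^2$. Integrating gives

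$$\mathbb E\int\operatorname{Re}(\Psi'\overline\Phi)\ge s^2-\frac{s^2}8-\frac{3s^2}8=\frac{s^2}2.$$

For integers $a$, let $\gamma_a=|\int_0^1\Psi'(u)e(au)\,du|$. Then $\mathbb E\sum_jp_j\gamma_{b_j}\ge s^2/2$, and Bessel's inequality gives $\sum_a\gamma_a^2\le16s^2$. The list $\mathcal L=\{a:\gamma_a\ge s^2/4\}$ therefore has at most $256/s^2\le2304k$ entries.

Let $Z$ count the indices $j$ with $b_j\in\mathcal L$. The $b_j$ are distinct, so Cauchy–Schwarz gives

$$\sum_jp_j\gamma_{b_j}\le\frac{s^2}4+\frac{4s\sqrt Z}k.$$

Thus $\mathbb E\sqrt Z\ge ks/16\ge\sqrt k/48$, and $\mathbb EZ\ge k/2304$.

If the list were independent of $b$, then conditionally on the list we would have

$$\mathbb E\,n^Z\le\prod_j\bigl(1+|\mathcal L\cap((j-1)n,jn]|\bigr)\le\exp(2304k).$$

The Donsker–Varadhan inequality states that $\mathrm{KL}(P\|P')\ge\mathbb E_P\varphi-\log\mathbb E_{P'}\exp\varphi$. Apply it to the joint and product laws of $(b,\mathcal L)$, with $\varphi=Z\log n$. The mutual information is at least $k\log n/2304-2304k$, which is $\gtrsim k\log N$ for large $N$. ∎

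### D.3 Proof of Theorem 4(a)

Take $k=\lfloor c_1\varepsilon^{-2}\rfloor$. Choose the absolute constant $c_1\le1$ small enough that (11) implies the hypothesis of Lemma 4, and then choose $\varepsilon_0$ so that $k\ge1$.

Round the real and imaginary parts of $\Phi(\theta^{(t)})$ toward zero, to multiples of $\eta/4$. Call the result $z_t$, and present $J_t=H_{\theta^{(t)}}(z_t)$ to the method. This image has values in $[0,1]$. By (10), it is within $\eta$ of the true image for large $N$.

Given the cameras, $4z_t/\eta$ is a $\mathbb Z^2$-valued variable with second moment at most $16/(k\eta^2)$. Its entropy is thus $\lesssim\log(2+1/(k\eta^2))$. The cameras carry no information about the scene. Lemma 4 and the data processing inequality give

$$k\log N\lesssim V\log\Bigl(2+\frac1{k\eta^2}\Bigr).$$

This is the first claim. Running the same argument with $k=1$, which is a single opaque square, gives the second. ∎

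### D.4 Proof of Theorem 4(b)

We may assume $1\le V\le\varepsilon^{-2}\log N$. We hide the borders of the stack and build the perturbation into the scene.

**The scene.** Enclose the stack in the opaque black surface of the box $[-\frac12,\frac12]^2\times[-2h,0]$, leaving a window $[-\frac14,\frac14]^2$ in the top face. This takes nine rectangles. Cover the window with a sheet of opacity $\frac12$ and color $(1+\operatorname{Re}[e(Fx_1)G(\theta)])/2$.

To define $G$, fix a small constant $c_2$, and choose $l$ so that $\delta=2^{-l}$ lies in $(c_2\varepsilon/(2V),c_2\varepsilon/V]$. For $\theta\in B\in\mathcal D_l$, set

$$G(\theta)=\chi_B\operatorname{dist}(\theta,\mathbb S^2\setminus B),$$

where the $\chi_B$ are independent and uniform in the unit disk. Then $G$ is 2-Lipschitz and $|G|\lesssim\delta$. The scene has complexity at most 11.

**Its images.** If $\theta_3<0$, the image is black. If $\theta_3\ge4h$, every ray through the window crosses every sheet and has color

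$$\tfrac14\Bigl(1+\sum_jp_j+\operatorname{Re}[e(Fy_1)(\Phi+G)]\Bigr),$$

while almost all other rays are black. The exact image then depends on the scene only through $\Phi+G$.

**The cameras.** Consider the following three conditions:

- The cameras lie in distinct bins of $\mathcal D_l$.
- Each is at distance at least $c_2\delta/V$ from the complement of its bin.
- None has third coordinate in $[0,4h)$.

They fail with total probability $O(V^2\delta^2+c_2+Vh)$. This is at most $\frac12$ for small $c_2$ and large $N$, since $V\le N^{1/10}\log N$. We can therefore fix cameras that satisfy all three and for which the error, averaged over our random scenes, is at most $2\varepsilon$.

The argument for (11) applies to the window and yields $\mathbb E\int|\Psi-\Phi|\lesssim\varepsilon+\delta\lesssim\varepsilon$. With $k\asymp\varepsilon^{-2}$ chosen as in Sec. D.3, Lemma 4 shows that the images carry information $\gtrsim\varepsilon^{-2}\log N$ about $(b,\xi)$.

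Each observed value of $\Phi+G$ lies in the disk of radius 2. Given $(b,\xi)$, these values are independent and uniform on disks of radius at least $c_2\delta/V$. Subtracting differential entropies bounds the information by

$$2V\log\frac{2V}{c_2\delta}\lesssim V\log\frac{2V}\varepsilon\lesssim V\log(\varepsilon^{-1}\log N).$$

Comparing the two bounds proves the claim. ∎
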